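\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Eh}{\hat{\mathbf{E}}}
\newcommand{\Lv}{\mathcal{L}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\eps}{\epsilon}

\title{Maximum likelihood and phylogenetic forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of a phylogenetic tree is recovered by likelihood methods from short sequences. The characters evolve on a binary tree with $n$ leaves, under a general Markov model whose transition matrices have entries at least $\eta$ and singular values at least $\theta$. Both are arbitrary positive constants, so the mutation rates may be high.

We prove that for fixed $\gamma>0$ and large $n$, with high probability the maximum likelihood tree and the true tree share a spanning forest obtained by cutting fewer than $\gamma n$ edges, once there are $C\,\Phi(1/\gamma)^2\log n$ characters. The fitted parameters are continuous and unrestricted, and $C$ does not depend on $\gamma$. The factor $\Phi(1/\gamma)^2$ has order $1$, $\log^2(1/\gamma)$ or $\gamma^{2\log_2(2\theta^2)}$, according as $2\theta^2$ is larger than, equal to or smaller than $1$. For the two-state symmetric model and small $\gamma$, this number of characters is optimal among all methods up to a constant factor. The proof rests on an inequality between the Hellinger affinity of two models and the combinatorial distance between their trees.

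We also prove that, from $\gamma^{-O(1)}\log n$ characters, every \emph{local} maximum of the likelihood shares such a forest with the true tree. Here the fitted matrices are required to have entries at least $\eta$, and a local move may prune and reinsert $\gamma^{-O(1)}$ leaves.
\end{abstract}

\section{Introduction}

Maximum likelihood \cite{Fel} is the standard way to estimate a phylogeny from aligned sequences. Finding the maximum is NP-hard \cite{CT,Roch}, so in practice one modifies a tree until no local change improves its likelihood. Most theorems on the required length of the sequences concern other algorithms.

For a tree with $n$ leaves and edge lengths bounded above and below, polynomially many characters suffice to recover the whole tree \cite{ESSW}. In the two-state symmetric model, $O(\log n)$ characters suffice when the mutation rates are below the Kesten--Stigum threshold \cite{DMR1,MHR}, and polynomially many are needed above it \cite{MosP}. Roch and Sly \cite{RS} proved both upper bounds for maximum likelihood, in symmetric models where the true and the fitted edge lengths lie on a known grid.

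Mossel \cite{Mos}, prompted by remarks of Felsenstein and Kim, showed that \emph{most} of the tree is much cheaper. At any bounded mutation rate, $\gamma^{-O(1)}\log n$ characters determine a forest from which the tree is obtained by adding at most $\gamma n$ edges. His algorithm glues together trees built from short distances. It was developed further in \cite{DHJ,DMR2}. Two questions remain. The first is the true dependence on $\gamma$, since the lower bound of \cite{Mos} loses a factor of order $n$. The second is whether likelihood, maximized globally or locally, also gets most of the tree right.

Likelihood methods return a whole tree, so we measure their error by the size of a forest that it shares with the truth.

\begin{Definition}\label{def:forest}
Let $T$ and $T'$ be binary trees with the same leaves. An \emph{agreement forest} is a partition $L_1,\dots,L_\alpha$ of the leaves such that
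\begin{itemize}
\item the sets $L_\beta$ span vertex-disjoint subtrees of $T$, and also of $T'$;
\item $T$ and $T'$ induce the same binary tree on each $L_\beta$.
\end{itemize}
We write $d(T,T')$ for the least possible value of $\alpha-1$.
\end{Definition}

We show that the maximum likelihood tree $T'$ satisfies $d(T,T')<\gamma n$ from $O(\log n)$ characters. This holds for every Markov model whose matrices have entries and singular values bounded below, with no grid and no restriction on the fitted model. For the two-state symmetric model we determine the optimal coefficient of $\log n$ as a function of $\gamma$, up to a constant factor, and maximum likelihood attains it. At high mutation rates the coefficient has order $(2\theta^2)^{-2h}$, where $\theta$ is the correlation across an edge and $h=\log_2(1/\gamma)$. For comparison, the cost of estimating the distance between two leaves that are $2h$ edges apart has order $\theta^{-4h}$, which is larger by a factor $\gamma^{-2}$.

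We then show that, with $\gamma^{-O(1)}\log n$ characters, it is not necessary to find the global maximum. Among models with entries bounded below, every model that cannot be improved by moving $\gamma^{-O(1)}$ leaves has $d(T,T')<\gamma n$. For fixed $\gamma$, hill climbing from any such starting model therefore finds most of the tree in polynomial time. The closest earlier result we know is that of \v{S}tefankovi\v{c} and Vigoda \cite{SV}. They use single subtree moves, but their edges are so short that a character rarely mutates twice in the entire tree.

The result on maximum likelihood comes from an inequality about a single character. If $d(T,T')=d$, then the Hellinger affinity between the true model on $T$ and \emph{any} model on $T'$ is at most $\exp(-cd/\Phi(n/d)^2)$. Here $\Phi(s)$ bounds the variance in estimating the root of a subtree with $s$ leaves. An inequality of this kind is the main lemma of \cite{RS}. Theirs is proved below the Kesten--Stigum threshold for two discretized symmetric models. It also detects differences in edge lengths, which ours does not.

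Two limitations should be noted. Unlike the algorithm of \cite{Mos}, our theorems do not say which edges of the output are the wrong ones. Also, forests cannot be replaced by splits: at high mutation rates there are trees on which no method finds most of the splits from $O(\log n)$ characters (Proposition \ref{prop:splits}).

The argument is divided as follows.
\begin{itemize}
\item Section \ref{sec:def} defines the models and states the theorems.
\item Section \ref{sec:conf} shows that trees at distance $d$ disagree on $\Omega(d)$ disjoint quartets of small subtrees, each made of two pairs that are close in $T$. The gluing step is a variant of the arguments in \cite{Mos,DMR2}. Disjoint incompatible quartets were used for parsimony distances in \cite{JKS,Deen}.
\item Section \ref{sec:aff} proves the inequality. Each quartet violates a rank condition of the type introduced in \cite{Eri,AR}, and it does so even after conditioning on the other quartets. This is why nothing has to be assumed about the fitted model.
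\item Section \ref{sec:loc} treats local maxima. The use of separators to analyze local search follows \cite{MR,CH}.
\item The appendices contain the large deviation estimates, the lower bounds and the hill climbing algorithm.
\end{itemize}

\section{Definitions and main results}\label{sec:def}

Trees are binary and have the same set $\Lv$ of $n\ge4$ labeled leaves, unless stated otherwise. For $Y\subset\Lv$, let $T[Y]$ be the subtree spanned by $Y$, and let $T|Y$ be obtained from it by suppressing the vertices of degree two. We write $\ell(u,v)$ for the number of edges between $u$ and $v$ in $T$. A \emph{cherry} is a pair of leaves with a common neighbor. A \emph{clade} is the set of leaves on one side of an edge. Its \emph{root} is the endpoint of the edge on that side, and its edges are the edges on that side.

A tree bisection and reconnection move deletes an edge and joins the two resulting trees by a new edge. Allen and Steel \cite{AS} proved that $d(T,T')$ is the least number of such moves that transform $T$ into $T'$. It follows that
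\begin{equation}\label{eq:count}
\#\{T' : d(T,T')\le d\}\le(2n)^{3d}.
\end{equation}
Restricting an agreement forest to $Y$ shows that $d(T|Y,T'|Y)\le d(T,T')$.

\medskip\noindent{\bf Markov models.}
Fix the alphabet $\{1,\dots,q\}$, with $q\ge2$. A \emph{model} on $T$ is a law for states $(\sigma_v)$ at the vertices of $T$, given by a root distribution and a stochastic matrix on each edge. Equivalently, it is a law proportional to a product of nonnegative functions $\psi_{uv}(\sigma_u,\sigma_v)$, one for each edge. In particular, a model conditioned on the states of some vertices is again a model. For a set $S$ of vertices we write $P(x_S)$ for $P(\sigma_S=x_S)$, and $P_S$ for this marginal law.

\begin{Definition}
An edge $uv$ is \emph{$\eta$-positive} if $\sigma_u$ and $\sigma_v$ have full support and the transition matrices from $u$ to $v$ and from $v$ to $u$ have all entries at least $\eta$. It is \emph{regular} if, in addition,
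\[
\big\|\E[\psi(\sigma_v)\mid\sigma_u]\big\|_2\ge\theta\,\|\psi(\sigma_v)\|_2\qquad\text{for all functions }\psi .
\]
A model is $\eta$-positive if all its edges are.
\end{Definition}

Here $\|\cdot\|_2$ is the $L^2$ norm of a random variable. The condition says that the singular values of the transition operator are at least $\theta$, so it is symmetric in $u$ and $v$. At an endpoint of an $\eta$-positive edge, every state has probability at least $\eta$.

We fix $\eta,\theta\in(0,1)$. The letters $c$ and $C$ denote positive constants that depend only on $q,\eta,\theta$ and may change from line to line.

For a stationary model with a fixed irreducible rate matrix and edge lengths in $[f,g]\subset(0,\infty)$, all edges are regular for suitable $\eta$ and $\theta$. The simplest example is the \emph{CFN model} with parameter $\theta$. Its states are $\pm1$, the root is uniform, and the state flips on each edge with probability $(1-\theta)/2$.

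Let $\mu=1/(2\theta^2)$. For $s\ge1$ define
\[
\Phi(s)=\frac{\mu^{1+\log_2s}-1}{\mu-1}\quad(\mu\ne1),\qquad\Phi(s)=1+\log_2s\quad(\mu=1).
\]
This function is increasing, and
\begin{equation}\label{eq:phi}
\Phi(1)=1,\qquad\Phi(2s)=1+\mu\Phi(s)\le(1+\mu)\Phi(s).
\end{equation}
It is bounded when $2\theta^2>1$ and has order $s^{\log_2\mu}$ when $2\theta^2<1$.

The Hellinger affinity of two models is $\Aff(P,Q)=\sum_{x_\Lv}\sqrt{P(x_\Lv)Q(x_\Lv)}$.

\begin{Theorem}\label{thm:aff}
There is an absolute constant $c_0>0$ with the following property. Let $d=d(T,T')\ge1$, and let $P$ be a model on $T$ in which all but at most $c_0d$ edges are regular. Then every model $Q$ on $T'$ satisfies
\[
\Aff(P,Q)\le\exp\left(-\frac{c\,d}{\Phi(n/d)^2}\right).
\]
\end{Theorem}

\medskip\noindent{\bf Likelihood.}
The data are $k$ independent characters $x^1,\dots,x^k$ with law $P_\Lv$. The log-likelihood of a model $Q$ is $\Lambda(Q)=\sum_i\log Q(x^i)$.

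\begin{Theorem}\label{thm:ml}
Let $1/n\le\gamma\le1/2$, and let $P$ be a model on $T$ in which all but at most $c_0\gamma n$ edges are regular. Suppose that
\begin{equation}\label{eq:k}
k\ge C\,\Phi(1/\gamma)^2\Big(\log n+\frac1\gamma\log\frac1\gamma\Big).
\end{equation}
Then, with probability at least $1-1/n$, we have $d(T,T')<\gamma n$ for every tree $T'$ that carries a model $Q$ with
\[
\Lambda(Q)\ge\Lambda(P)-\frac{c\,\gamma nk}{\Phi(1/\gamma)^2}.
\]
If $Q$ ranges only over a fixed family with one model for each tree, then the term $\frac1\gamma\log\frac1\gamma$ may be omitted from \eqref{eq:k}.
\end{Theorem}

The theorem applies to a maximizer of the likelihood over all models, or over any family that contains $P$. For $\gamma=1/n$ it gives exact recovery from $O(n\Phi(n)^2\log n)$ characters.

\begin{Theorem}\label{thm:lower}
Let $1/n\le\gamma\le1/21$. Suppose that for every tree $T$, under the CFN model with parameter $\theta$, an estimator $\hat T$ satisfies $d(T,\hat T)\le\gamma n$ with probability at least $1/2$. Then
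\[
k\ge c\,\Phi(1/\gamma)^2\log(2\gamma n).
\]
\end{Theorem}

Thus for the CFN model and $\frac{\log\log n}{\log n}\le\gamma\le\frac1{21}$, the number of characters needed has order exactly $\Phi(1/\gamma)^2\log n$, and unrestricted maximum likelihood attains it. The lower bound also applies to algorithms that return a forest, since a forest can be completed to a tree.

\medskip\noindent{\bf Local maxima.}
A model $Q$ on $T'$ induces a model $Q|Y$ on $T'|Y$, by multiplying the matrices along the suppressed paths. If $Q$ is $\eta$-positive, then so is $Q|Y$.

\begin{Definition}
A \emph{$K$-move} replaces an $\eta$-positive model $Q$ by an $\eta$-positive model $\tilde Q$, possibly on another tree, such that $\tilde Q|(\Lv\setminus B)=Q|(\Lv\setminus B)$ for some set $B$ of at most $K$ leaves. An $\eta$-positive model is a \emph{$K$-local maximum} if no $K$-move increases $\Lambda$ by more than $k/K$.
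\end{Definition}

\begin{Theorem}\label{thm:local}
Let $P$ be a model on $T$ in which all edges are regular, and let $0<\gamma\le1/2$. Suppose that $K\ge\gamma^{-C}$ and $k\ge\gamma^{-C}\log n$. Then, with probability at least $1-1/n$, the tree $T'$ of every $K$-local maximum satisfies $d(T,T')<\gamma n$.
\end{Theorem}

The exponent in Theorem \ref{thm:local} is not claimed to be optimal, and we prove nothing about searches that use only single subtree moves.

\section{Conflicts between trees}\label{sec:conf}

In this section we find many disjoint places where two distant trees disagree.

\begin{Definition}
A \emph{conflict} is a quadruple $(A,A',B,B')$ of disjoint sets, each a clade of both $T$ and $T'$, such that
\begin{itemize}
\item an edge of $T$ separates $A\cup A'$ from $B\cup B'$;
\item an edge of $T'$ separates $A\cup B$ from $A'\cup B'$;
\item the roots $a,a',b,b'$ of the four clades in $T$ satisfy $\ell(a,a')\le22$ and $\ell(b,b')\le22$.
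\end{itemize}
The paths in $T$ from $a$ to $a'$ and from $b$ to $b'$ are the \emph{legs} of the conflict.
\end{Definition}

The two legs are vertex-disjoint, and they may be far from each other. A single leaf is a clade, so four leaves may form a conflict.

\begin{Proposition}\label{prop:conf}
If $d=d(T,T')\ge1$, then there are at least $d/208$ conflicts whose clades are pairwise disjoint and have at most $52n/d$ leaves each.
\end{Proposition}

For $Y\subset\Lv$, let $G_r(Y)$ be the graph on $Y$ in which $a$ and $b$ are adjacent if $\ell(a,b)\le r$.

\begin{Lemma}\label{lem:glue}
Suppose that no four leaves of $Y$ form a conflict. Then the components of $G_{11}(Y)$, together with the singletons of $\Lv\setminus Y$, form an agreement forest.
\end{Lemma}

\begin{proof}
We first make the following observation.
\begin{quote}
$(*)$ Let $Y_1,Y_2\subset Y$. If $G_{22}(Y_1)$ and $G_{22}(Y_2)$ are connected, and $T[Y_1]$ and $T[Y_2]$ are disjoint, then $T'[Y_1]$ and $T'[Y_2]$ are disjoint.
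\end{quote}
This is clear if one of the sets is a singleton. Otherwise $T'[Y_i]$ is the union of the $T'$-paths that join adjacent vertices of $G_{22}(Y_i)$. If such a path for $a,a'\in Y_1$ met such a path for $b,b'\in Y_2$, then $(a,a',b,b')$ or $(a,a',b',b)$ would be a conflict.

Suppose that the $T$-paths of two edges $aa'$ and $bb'$ of $G_{11}(Y)$ meet. Then $\ell(a,b)+\ell(a',b')\le22$, so the two edges lie in the same component. Hence different components span disjoint subtrees of $T$. By $(*)$ they span disjoint subtrees of $T'$.

Let $Y_0$ be a component, and let an edge $e$ of $T$ split it into nonempty sets $Y_1$ and $Y_2$. Every component of $G_{11}(Y_1)$ has a neighbor in $Y_2$, so it contains a leaf within distance $11$ of both endpoints of $e$. Thus $G_{22}(Y_1)$ is connected, and the same holds for $Y_2$. By $(*)$, the split $Y_1|Y_2$ is a split of $T'|Y_0$. A binary tree is determined by its splits, so $T|Y_0=T'|Y_0$.
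\end{proof}

\begin{Lemma}\label{lem:cherry}
If $T$ and $T'$ have no common cherry, then $T$ has at most $4d(T,T')$ cherries.
\end{Lemma}

\begin{proof}
Let $d=d(T,T')$, which is at least $1$, and fix an agreement forest with $d+1$ parts. If the two leaves of a cherry of $T$ are in different parts, then one of these parts is a singleton. There are at most $d+1$ such cherries.

Now let a cherry $\{a,b\}$ of $T$ lie in one part $Y$. The $T'$-path from $a$ to $b$ has at least two inner vertices. Since $T'|Y=T|Y$, at most one of them has degree three in $T'[Y]$. So an edge of $T'$ leaves $T'[Y]$ at a vertex of this path. The paths of different such cherries are disjoint.

Contract the subtree of $T'$ spanned by each part to a point. The result is a tree with $d+1$ contracted vertices and some number $j$ of other vertices, all of degree three. The degrees of the contracted vertices sum to $2(d+j)-3j\le2d$. Hence at most $2d$ cherries lie within a part, and the total is at most $3d+1\le 4d$.
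\end{proof}

\begin{Lemma}\label{lem:hit}
Suppose that $T$ and $T'$ have no common cherry and that no four leaves of $Y$ form a conflict. Then $|\Lv\setminus Y|\ge d(T,T')/26$.
\end{Lemma}

\begin{proof}
Let $d=d(T,T')$ and $m=|\Lv\setminus Y|$. Root $T$ by subdividing an edge. For each vertex $v$ choose a nearest leaf $\pi(v)$ below $v$, and let $h(v)$ be its distance from $v$. Let $n_j$ be the number of vertices with $h(v)\ge j$.

The number of vertices with two non-leaf children is one less than the number with two leaf children. Hence $n_2\le4d$ by Lemma \ref{lem:cherry}. If $h(v)\ge j+1$, then both children of $v$ have $h\ge j$. So $n_{j+1}\le n_j/2$, and $n_6\le d/4$.

Delete all vertices with $h(v)\ge6$ or $\pi(v)\notin Y$. There are at most $d/4+6m$ of them, so at most $1+d/2+12m$ components remain. All leaves of $Y$ remain. If $u$ and $v$ are adjacent remaining vertices, then $\ell(\pi(u),\pi(v))\le11$. Hence $G_{11}(Y)$ has at most $1+d/2+12m$ components. Lemma \ref{lem:glue} now gives $d\le d/2+13m$.
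\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conf}]
As long as the two trees have a common cherry, delete its two leaves from both trees and regard their neighbor as a new leaf. An agreement forest for the smaller trees gives one of the same size for the larger trees. So we end with trees $T_0$ and $T_0'$ that have no common cherry and are at distance $d_0\ge d$. In particular they have at least four leaves.

The tree $T_0$ is a subtree of $T$. Its leaves are the roots of disjoint sets that are clades of both $T$ and $T'$. Four leaves that form a conflict for $T_0,T_0'$ therefore give a conflict for $T,T'$.

Fewer than $d_0/52$ of these clades have more than $52n/d_0$ leaves. Among the other leaves of $T_0$ choose a maximal family of disjoint conflicts, and let $t$ be its size. Lemma \ref{lem:hit} gives $d_0/52+4t\ge d_0/26$. Hence $t\ge d_0/208$.
\end{proof}

\section{Affinities of Markov models on trees}\label{sec:aff}

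In this section we prove Theorem \ref{thm:aff}. We first record the effect of conditioning.

\begin{Lemma}\label{lem:cond}
Let $\tilde P$ be a model $P$ conditioned on an event $\sigma_S=x_S$ of positive probability. Let $v\notin S$ be a vertex all of whose edges are $\eta$-positive, and let $u$ be a neighbor of $v$. Then $\tilde P(\sigma_v=t)\ge\eta^4$ for all $t$, and under $\tilde P$ the transition from $u$ to $v$ is given by a matrix $\tilde M$ with entries at least $\eta^3$. If $uv$ is regular, then $\|\tilde M^{-1}\psi\|_\infty\le C\|\psi\|_\infty$ for all $\psi$.
\end{Lemma}

\begin{proof}
For a neighbor $w$ of $v$, let $m_w(t)$ be the probability, given $\sigma_v=t$, of the observations on the side of $w$. It has the form $\sum_{t'}P(\sigma_w=t'\mid\sigma_v=t)\,g(t')$ with $g\ge0$. After dividing by $\sum g$ we may assume that $\eta\le m_w\le1$. The law of $\sigma_v$ under $\tilde P$ is proportional to $P(\sigma_v=t)\prod_wm_w(t)$, which gives the first claim.

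Let $M$ be the original matrix from $u$ to $v$, and let $m=\prod_{w\ne u}m_w$. Then $\eta^2\le m\le1$ and
\[
\tilde M(s,t)=\frac{M(s,t)m(t)}{\sum_{t'}M(s,t')m(t')}\ge\eta^3 .
\]
Finally, regularity gives $\|M^{-1}\psi\|_\infty\le\eta^{-1/2}\theta^{-1}\|\psi\|_\infty$, and the two diagonal factors in $\tilde M$ cost at most $\eta^{-2}$.
\end{proof}

For vertices $u$ and $v$, let $\xi(u,v)\in\mathbb R^{2q-1}$ be the random column vector with entries $1$, $\mathbf 1\{\sigma_u=s\}$ and $\mathbf 1\{\sigma_v=s\}$, where $1\le s<q$.

\begin{Lemma}\label{lem:rank}
\begin{itemize}
\item[(i)] Suppose that the paths in $T$ from $a$ to $a'$ and from $b$ to $b'$ are vertex-disjoint and have at most $m$ edges each, where $m\ge1$. Suppose that all edges meeting these paths are regular for $P$. Let $S$ be a set of leaves off these paths, and let $P(x_S)>0$. Then the smallest singular value of
\[
\E_P\big[\xi(a,b)\,\xi(a',b')^{\top}\mid x_S\big]
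\]
is at least $c^{\,m}$.
\item[(ii)] Let $Q$ be a model on $T'$. Let $F$ and $F'$ be vector-valued functions of the states on the two sides of an edge of $T'$. Then $\E_Q[FF'^{\top}\mid x_S]$ has rank at most $q$ whenever $Q(x_S)>0$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) We work under $\tilde P=P(\cdot\mid x_S)$. Let $u$ be the vertex of the first path that is nearest to the second, and let $v$ be the vertex of the second that is nearest to the first. Put $\zeta=\xi(u,v)$.

Given $\sigma_u$ and $\sigma_v$, the states at $a,a',b,b'$ are independent. The laws of the first two depend only on $\sigma_u$, and those of the last two only on $\sigma_v$. Hence the conditional expectations of $\xi(a,b)$ and $\xi(a',b')$ are $R\zeta$ and $R'\zeta$ for some square matrices $R$ and $R'$. The matrix in the statement equals $R\,\E[\zeta\zeta^\top]R'^\top$.

By Lemma \ref{lem:cond}, each indicator $\mathbf 1\{\sigma_u=s\}$ equals $\E[\psi(\sigma_a)\mid\sigma_u]$ for some $\psi$ with $\|\psi\|_\infty\le C^m$. The same holds for $a'$, and for $v$ with $b$ or $b'$. So $R$ and $R'$ have inverses of norm at most $C^m$.

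By the same lemma, applied at $u$ and to the last edge of the path from $u$ to $v$, each value of $(\sigma_u,\sigma_v)$ has probability at least $\eta^7$. The $q^2$ possible values of $\zeta$ span $\mathbb R^{2q-1}$. Hence the smallest eigenvalue of $\E[\zeta\zeta^\top]$ is at least $c$.

(ii) Given $x_S$ and the state at an endpoint of the edge, $F$ and $F'$ are independent. So the matrix is a sum of $q$ matrices of rank at most one.
\end{proof}

Since $q<2q-1$, the two parts of the lemma distinguish $P$ from $Q$. However, the roots of the clades in a conflict are not observed. We replace their states by unbiased estimators, starting from the linear estimators of \cite{EKPS}.

\begin{Lemma}\label{lem:est}
Let $A$ be a clade of $T$ with root $a$. Suppose that the edges of $A$ and the edges at $a$ are regular. For every $\psi$ with $|\psi|\le1$ there is a function $F$ of $\sigma_A$ such that
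\[
\E[F\mid\sigma_a]=\psi(\sigma_a),\qquad\E[F^2\mid\sigma_a]\le C\Phi(|A|),\qquad|F|\le C\Phi(|A|).
\]
\end{Lemma}

\begin{proof}
We first show by induction that every $\psi$ has an unbiased estimator $F$ with $\|F\|_2^2\le\Phi(|A|)\|\psi\|_2^2$. For a single leaf take $F=\psi$.

Otherwise let the children of $a$ be roots of clades of sizes $s_1$ and $s_2$, and write $\Phi_i=\Phi(s_i)$. By regularity, $\psi(\sigma_a)$ is the conditional expectation of a function of the state of the $i$th child, of norm at most $\|\psi\|_2/\theta$. By induction we get functions $F_i$ of the leaves of the $i$th clade with $\E[F_i\mid\sigma_a]=\psi(\sigma_a)$ and $\|F_i\|_2^2\le\theta^{-2}\Phi_i\|\psi\|_2^2$. They are independent given $\sigma_a$. So $F=(\Phi_2F_1+\Phi_1F_2)/(\Phi_1+\Phi_2)$ satisfies
\[
\|F\|_2^2\le\Big(1+\theta^{-2}\frac{\Phi_1\Phi_2}{\Phi_1+\Phi_2}\Big)\|\psi\|_2^2\le\big(1+\mu\sqrt{\Phi_1\Phi_2}\big)\|\psi\|_2^2 .
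\]
The function $t\mapsto\log\Phi(2^t)$ is concave for $t\ge0$. Indeed, its derivative is $\log\mu/(1-\mu^{-t-1})$, or $1/(t+1)$ if $\mu=1$, and this is decreasing. Hence $\sqrt{\Phi_1\Phi_2}\le\Phi(\sqrt{s_1s_2})\le\Phi(|A|/2)$, and \eqref{eq:phi} completes the induction.

To obtain a bounded estimator, let $\Gamma\psi=\E[\psi(\sigma_a)\mid\sigma_A]$, viewed as an operator between $L^2$ spaces. For the estimator just constructed,
\[
\|\psi\|_2^2=\E[F\,\Gamma\psi]\le\Phi(|A|)^{1/2}\|\psi\|_2\|\Gamma\psi\|_2 .
\]
So $(\Gamma^*\Gamma)^{-1}$ has norm at most $\Phi(|A|)$. Now replace $F$ by $\Gamma(\Gamma^*\Gamma)^{-1}\psi$. Then $\E[F\mid\sigma_a]=\Gamma^*F=\psi$ and $\|F\|_2^2=\langle\psi,(\Gamma^*\Gamma)^{-1}\psi\rangle\le\Phi(|A|)$. Every state of $a$ has probability at least $\eta$. Therefore $\E[F^2\mid\sigma_a]\le\Phi(|A|)/\eta$ and $|F|\le\|(\Gamma^*\Gamma)^{-1}\psi\|_\infty\le\eta^{-1/2}\Phi(|A|)$.
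\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:aff}]
Take the conflicts of Proposition \ref{prop:conf}. Discard a conflict if an edge that is not regular lies in one of its clades or meets one of its legs. An edge lies in at most one of the clades, and fewer than $2^{24}$ vertices are within distance $22$ of it. So each such edge discards at most $2^{24}$ conflicts. With $c_0=2^{-33}$, at least $d/416$ conflicts remain.

Write $\Phi=\Phi(n/d)$. By \eqref{eq:phi}, $\Phi(52n/d)\le C\Phi$. Fix a remaining conflict $(A,A',B,B')$ and let $U$ be the union of its clades. Let $S$ be a set of leaves disjoint from $U$, and let $x_S$ have positive probability under both models. Let $p$ and $r$ be the laws of $\sigma_U$ given $x_S$ under $P$ and $Q$. We claim that
\begin{equation}\label{eq:one}
h^2:=\sum_{x_U}\big(\sqrt{p(x_U)}-\sqrt{r(x_U)}\big)^2\ge c/\Phi^2 .
\end{equation}

In $\xi(a,b)$, replace each indicator by its estimator from Lemma \ref{lem:est}. This gives a vector $F$ that depends only on the leaves in $A\cup B$. Define $F'$ from $\xi(a',b')$ in the same way. Under $P$, given $x_S$ and the states of the four roots, the four clades are independent, and the law of each depends only on the state of its root. Hence
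\[
\E_p[FF'^\top]=\E_P[\xi(a,b)\xi(a',b')^\top\mid x_S],
\]
and each entry $H$ of $FF'^\top$ satisfies $\E_pH^2\le C\Phi^2$ and $|H|\le C\Phi^2$.

By Lemma \ref{lem:rank}, the smallest singular value of $\E_p[FF'^\top]$ is at least $c$, while $\E_r[FF'^\top]$ is singular. So $|\E_rH-\E_pH|\ge c$ for some entry $H$. On the other hand,
\[
r-p=(\sqrt r-\sqrt p)^2+2\sqrt p\,(\sqrt r-\sqrt p),
\]
and the Cauchy--Schwarz inequality gives
\[
|\E_rH-\E_pH|\le h^2\max|H|+2h\,(\E_pH^2)^{1/2}\le C(\Phi^2h^2+\Phi h).
\]
This proves \eqref{eq:one}. In other words, $\sum\sqrt{pr}=1-h^2/2\le1-c/\Phi^2$.

Since this holds for every such $x_S$, the affinity of the marginals on $S\cup U$ is at most $1-c/\Phi^2$ times the affinity of the marginals on $S$. Start with $S=\emptyset$ and add the conflicts one at a time. Adding the remaining leaves cannot increase the affinity. Hence $\Aff(P,Q)\le(1-c/\Phi^2)^{d/416}$.
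\end{proof}

Theorem \ref{thm:ml} follows by a union bound, which is given in Appendix \ref{app:dev}.

\section{Local maxima of the likelihood}\label{sec:loc}

In this section we prove Theorem \ref{thm:local}. Throughout, all edges of $P$ are regular. We write $\E$ for expectation under $P$ and $\Eh$ for the average over the $k$ characters. Note that in an $\eta$-positive model, each state of a leaf has conditional probability at least $\eta$ given the states of any other vertices.

Let $Q$ be an $\eta$-positive model on $T'$, and let $\mathcal B$ be a partition of $\Lv$ into \emph{blocks}. With $B^c=\Lv\setminus B$, define
\[
\Delta(x)=\sum_{B\in\mathcal B}\log\frac{P(x_B\mid x_{B^c})}{Q(x_B\mid x_{B^c})}.
\]
We will show that $\Eh\Delta$ is close to $\E\Delta$, that $\E\Delta$ is large when $T'$ is far from $T$, and that $\Eh\Delta$ is small at a local maximum for a suitable $\mathcal B$.

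Order each block in any way. For $v\in B$, let $S_v$ consist of $B^c$ and the leaves of $B$ that precede $v$. Then
\begin{equation}\label{eq:chain}
\Delta=\sum_{v\in\Lv}\Delta_v,\qquad\Delta_v=\log\frac{P(x_v\mid x_{S_v})}{Q(x_v\mid x_{S_v})}.
\end{equation}
Each $\E\Delta_v$ is an average of relative entropies, so it is nonnegative.

\begin{Lemma}\label{lem:sep}
For every $L\ge1$, a binary tree with $n$ leaves has a set $Z$ of at most $2n/L$ internal vertices such that each component of the complement of $Z$ contains at most $L$ leaves and has at most two neighbors in $Z$.
\end{Lemma}

\begin{proof}
Root the tree at an internal vertex. Repeatedly select a lowest vertex that has more than $L$ remaining leaves below it, and remove its subtree. At most $n/L$ vertices are selected. Close the selected set under lowest common ancestors, which at most doubles its size. Each component now has at most one neighbor in $Z$ above it and at most one below it.
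\end{proof}

The next lemma says that a positive model predicts most leaves from a bounded number of other leaves.

\begin{Lemma}\label{lem:screen}
For $0<\delta\le1/2$ there is an integer $L\le\delta^{-C}$ with the following property. For every $\eta$-positive model $Q$ there are a partition of $\Lv$ into \emph{cells} of at most $L$ leaves and a set of at most $\delta n$ \emph{exceptional} leaves, such that
\[
\big|\log Q(x_v\mid x_S)-\log Q(x_v\mid x_{S\cap W})\big|\le\delta
\]
for every non-exceptional leaf $v$ with cell $W$, every $S\subset\Lv\setminus\{v\}$ and every $x$.
\end{Lemma}

\begin{proof}
Let $\rho$ be the least integer with $2(1-\eta^3)^\rho\le\eta\delta$, and let $L=\lceil2^{\rho+3}/\delta\rceil$. Apply Lemma \ref{lem:sep} to the tree of $Q$. The cells are the sets of leaves in the components. The exceptional leaves are those within distance $\rho$ of $Z$. There are at most $3\cdot2^\rho|Z|\le\delta n$ of them.

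Let $\partial$ be the set of neighbors in $Z$ of the component of $v$. Both probabilities in the statement are averages of $Q(x_v\mid x_{S\cap W},\sigma_\partial)$ over $\sigma_\partial$. Fix $z\in\partial$, and condition on $x_{S\cap W}$ and on $\sigma_{\partial\setminus\{z\}}$. By Lemma \ref{lem:cond}, the states along the path from $z$ to $v$ form a Markov chain with transition probabilities at least $\eta^3$. So changing $\sigma_z$ changes the probability of $x_v$ by at most $(1-\eta^3)^\rho$. Since $|\partial|\le2$, the two probabilities differ by at most $\eta\delta$. Both are at least $\eta$, and the lemma follows.
\end{proof}

It follows that a positive model cannot overfit at many leaves. The proof of this is in Appendix \ref{app:dev}.

\begin{Lemma}\label{lem:unif}
Let $0<\delta\le1/2$ and $k\ge\delta^{-C}\log n$. With probability at least $1-1/n$, we have $|\Eh\Delta-\E\Delta|\le C\delta n$ for all $\eta$-positive models $Q$ and all partitions $\mathcal B$.
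\end{Lemma}

\begin{Lemma}\label{lem:pop}
If $0<\gamma\le1/2$ and $d(T,T')\ge\gamma n$, then $\E\Delta\ge\gamma^Cn$ for all $\eta$-positive models $Q$ on $T'$ and all partitions $\mathcal B$.
\end{Lemma}

\begin{proof}
Take the conflicts of Proposition \ref{prop:conf}, and replace each clade by a leaf nearest to its root in $T$. We obtain at least $\gamma n/208$ disjoint quartets $U=\{a,a',b,b'\}$ of leaves. In $T$, the paths from $a$ to $a'$ and from $b$ to $b'$ are disjoint and have at most $22+2\log_2(52/\gamma)$ edges. In $T'$, an edge separates $a,b$ from $a',b'$.

\emph{One quartet.} Let $\Omega$ be a set of leaves disjoint from $U$, and fix $x_\Omega$. Let $p$ and $r$ be the laws of $\sigma_U$ given $x_\Omega$ under $P$ and $Q$. By Lemma \ref{lem:rank}, $\max|p-r|\ge\gamma^C$. Let
\[
\tau=\max_{v\in U}\ \E_p\log\frac{p(x_v\mid x_{U\setminus\{v\}})}{r(x_v\mid x_{U\setminus\{v\}})}.
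\]
We bound $\tau$ from below, using the familiar fact that a positive law is determined by its one-site conditional laws \cite{Bes}. Each $x_{U\setminus\{v\}}$ has $p$-probability at least $\eta^3$. By Pinsker's inequality, the two conditional probabilities in the display differ by at most $C\sqrt\tau$ for every $x_U$. Both are at least $\eta$. So changing one coordinate of $x_U$ changes $\log(p/r)$ by at most $C\sqrt\tau$. There are four coordinates, and $\log(p/r)$ is neither positive everywhere nor negative everywhere. Hence $|p-r|\le|\log(p/r)|\le C\sqrt\tau$.

Thus $\tau\ge\eps$, where $\eps=\gamma^C$ for a suitable $C$. The chain rule for relative entropy, applied in the block that contains the maximizing $v$, gives
\begin{equation}\label{eq:quartet}
\sum_{B\in\mathcal B}\E_p\log\frac{p(x_{U\cap B}\mid x_{U\setminus B})}{r(x_{U\cap B}\mid x_{U\setminus B})}\ge\eps .
\end{equation}

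\emph{Many quartets.} Apply Lemma \ref{lem:screen} to both $P$ and $Q$, with $\delta=\min(\eps/32,\gamma/1000)$. Discard the quartets that contain an exceptional leaf of either model. At least $\gamma n/416$ quartets remain. Each meets at most eight cells of the two partitions, and these cells meet at most $8L$ quartets. We may therefore greedily choose at least $\gamma n/(3328L)$ quartets so that no cell meets two of them.

Let $\Omega$ be the set of leaves in no chosen quartet. Order each block so that its leaves in $\Omega$ come first. Let $v$ belong to a chosen quartet $U$. Then $S_v\supset\Omega$, and the sets $S_v$ and $S_v\cap(\Omega\cup U)$ have the same intersection with each of the two cells of $v$. So replacing $S_v$ by $S_v\cap(\Omega\cup U)$ changes $\Delta_v$ by at most $4\delta$.

After these replacements, the conditional expectation of $\sum_{v\in U}\Delta_v$ given $x_\Omega$ is the left side of \eqref{eq:quartet}. Hence $\sum_{v\in U}\E\Delta_v\ge\eps-16\delta\ge\eps/2$. All other terms in \eqref{eq:chain} have nonnegative expectation. Therefore $\E\Delta\ge\eps\gamma n/(6656L)$, and $L\le\gamma^{-C}$.
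\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Apply Lemma \ref{lem:sep} to the true tree $T$ with $L=K$. Let $\mathcal B$ consist of the nonempty sets of leaves in the components. We claim that every $K$-local maximum $Q$ satisfies
\begin{equation}\label{eq:stable}
\Eh\Delta\le Cn/K .
\end{equation}
If $Z$ is empty, then $n\le K$ and replacing $Q$ by $P$ is a $K$-move. In this case $\Eh\Delta\le1/K$.

Otherwise there are at most $3|Z|\le6n/K$ blocks, and each block $B$ is a proper subset of $\Lv$. We construct a $K$-move whose leaf law is the product $Q_{B^c}\otimes P_B$. Choose a vertex $w$ at which an edge of $T'$ leaves $T'[B^c]$, and a vertex $w'$ at which an edge of $T$ leaves $T[B]$. In these two subtrees suppress all other vertices of degree two. Give them the laws induced by $Q$ and by $P$, independently, and join $w$ to $w'$. The resulting tree is binary. The transition probabilities on the new edge are marginal probabilities, so they are at least $\eta$, and the model is $\eta$-positive.

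Since $Q$ is a $K$-local maximum,
\begin{equation}\label{eq:move}
\Eh\log P(x_B)-\Eh\log Q(x_B\mid x_{B^c})\le1/K .
\end{equation}
A set $\partial$ of at most two vertices separates $B$ from $B^c$ in $T$, and every value of $\sigma_\partial$ has probability at least $\eta^2$. Hence
\[
P(x_B\mid x_{B^c})\le\max_{\sigma_\partial}P(x_B\mid\sigma_\partial)\le\eta^{-2}P(x_B).
\]
So each block contributes at most $1/K+2\log(1/\eta)$ to $\Eh\Delta$. This proves \eqref{eq:stable}.

Let $\eps n$ be the lower bound in Lemma \ref{lem:pop}. Apply Lemma \ref{lem:unif} with $\delta=c\eps$, so that $|\Eh\Delta-\E\Delta|\le\eps n/2$. On the event of that lemma, $d(T,T')\ge\gamma n$ implies $\Eh\Delta\ge\eps n/2$. This contradicts \eqref{eq:stable} once $K>2C/\eps$. Since $\eps$ is a fixed power of $\gamma$, the theorem follows.
\end{proof}

\appendix

\section{Large deviations for the likelihood}\label{app:dev}

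The first proof uses the standard bracketing method, as in \cite{WS}.

\begin{proof}[Proof of Theorem \ref{thm:ml}]
Let $\lambda=c/\Phi(1/\gamma)^2$, with $c$ as in Theorem \ref{thm:aff}. Since $\Phi$ is increasing, $\Aff(P,Q)\le e^{-\lambda d}$ for every model $Q$ on a tree $T'$ with $d=d(T,T')\ge\gamma n$.

Put $\delta=\lambda\gamma/(4q)$. Given $Q$, round every entry of its root distribution and of its matrices up to a multiple of $\delta$. The product of the rounded factors dominates $Q$ and has total mass at most $(1+q\delta)^{2n}\le e^{\lambda\gamma n/2}$. After normalization it is a model $\bar Q$ on $T'$, and $Q\le e^{\lambda\gamma n/2}\bar Q$. On each tree there are at most $(2+1/\delta)^{2nq^2}\le\exp(Cn\log(1/\gamma))$ models $\bar Q$.

If $\Lambda(Q)\ge\Lambda(P)-\lambda\gamma nk/2$, then $\Lambda(\bar Q)\ge\Lambda(P)-\lambda dk$. For a fixed $\bar Q$, Markov's inequality applied to $\prod_i(\bar Q(x^i)/P(x^i))^{1/2}$ bounds the probability of the latter event by
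\[
e^{\lambda dk/2}\Aff(P,\bar Q)^k\le e^{-\lambda dk/2}.
\]
By \eqref{eq:count} and $n\le d/\gamma$, the number of pairs $(T',\bar Q)$ with $d(T,T')=d$ is at most
\[
\exp\Big(Cd\Big(\log n+\frac1\gamma\log\frac1\gamma\Big)\Big).
\]
If the constant in \eqref{eq:k} is large enough, the total probability is at most $\sum_{d\ge1}n^{-2d}\le1/n$. With one model for each tree no rounding is needed, and the count is $(2n)^{3d}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:unif}]
Take $L$ from Lemma \ref{lem:screen}. Consider all functions $x\mapsto\log Q(x_v\mid x_S)$, where $Q$ is $\eta$-positive, $v$ is a leaf, and $S$ is a set of fewer than $L$ other leaves. They take values in $[\log\eta,0]$. Each is determined by $v$, $S$, a tree on $S\cup\{v\}$, and at most $2Lq^2$ parameters in $[\eta,1]$.

Changing the logarithms of all parameters by at most $\delta/(16L)$ changes the function by at most $\delta/4$. So the class has a $\delta/4$-net, in the supremum norm, of size at most $\exp(CL\log(nL/\delta))$. By Hoeffding's inequality, for each member of the net the empirical and true means differ by more than $\delta/2$ with probability at most $2e^{-c\delta^2k}$. Hence, if $k\ge\delta^{-C}\log n$, then with probability at least $1-1/n$ the two means differ by at most $\delta$ for every function in the class.

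On this event, let $Q$ be any $\eta$-positive model and let the sets $S_v$ be arbitrary. By Lemma \ref{lem:screen}, the two means of $\log Q(x_v\mid x_{S_v})$ differ by at most $3\delta$ if $v$ is not exceptional. For the at most $\delta n$ exceptional leaves they differ by at most $\log(1/\eta)$. The same applies to $P$. Summing in \eqref{eq:chain} proves the lemma.
\end{proof}

\section{Lower bounds}

In this section the model is the CFN model with parameter $\theta$. For a rooted tree, let $Y$ be the conditional expectation of the root state given the leaves, and let $J=\E Y^2$. We use two facts about $J$. Recursions of this kind are classical; see \cite{EKPS,PP}.

First, join the roots of two trees by a path of $j$ edges. The law of all the leaves has density $1+\theta^jY_1Y_2$ with respect to the product of the two leaf laws. Relative entropy is at most the $\chi^2$ divergence, so the mutual information between the two sets of leaves satisfies
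\begin{equation}\label{eq:mi}
I\le J_1J_2 .
\end{equation}

Second, let $j=2$ and root the new tree at the middle vertex. Then $Y=\theta(Y_1+Y_2)/(1+\theta^2Y_1Y_2)$. Under the product law, $Y_1$ and $Y_2$ are independent and symmetric. Put $y_i=\theta^2Y_i^2\le\theta^2$, and write $\E_0$ for expectation under the product law. Averaging over the signs gives
\begin{align}
J&=\E_0\frac{y_1+y_2-2y_1y_2}{1-y_1y_2}
=\E_0\Big[y_1+y_2-\frac{y_1y_2(2-y_1-y_2)}{1-y_1y_2}\Big]\notag\\
&\le\theta^2(J_1+J_2)-2(1-\theta^2)\theta^4J_1J_2 .\label{eq:rec}
\end{align}
Let $J(h)$ be the value of $J$ for the complete binary tree of height $h$. Then $J(0)=1$, and \eqref{eq:rec} gives $1/J(h+1)\ge\mu/J(h)+(1-\theta^2)/2$. By \eqref{eq:phi},
\begin{equation}\label{eq:J}
J(h)\le\frac{2}{(1-\theta^2)\Phi(2^h)} .
\end{equation}
By Jensen's inequality, every rooted binary tree whose leaves all have depth at least $h$ has $J\le J(h)$.

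\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $N=\lceil20\gamma n\rceil$, so that $20\le N\le21\gamma n\le n$. Let $h=\lfloor\log_2(n/N)\rfloor$. Fix $N$ rooted binary trees whose leaves partition $\Lv$ and all have depth at least $h$. Form $T$ by identifying their roots, in uniformly random order, with the leaves of a caterpillar with $N$ leaves.

By \eqref{eq:rec} and induction, the rooted tree formed by the first $i<N$ of them has $J\le J(h)/(1-\theta^2)$. Let $P_0$ be the product of the $N$ leaf laws, which does not depend on the order. By \eqref{eq:mi} and the chain rule, for every order the relative entropy of the leaf law with respect to $P_0$ is at most $NJ(h)^2/(1-\theta^2)$. We have $2^h\ge1/(42\gamma)$. So by \eqref{eq:J} and \eqref{eq:phi}, the mutual information $I$ between the order and the $k$ characters satisfies
\[
I\le CkN/\Phi(1/\gamma)^2 .
\]

Let $X$ contain one fixed leaf from each of the $N$ trees. If $d(T,\hat T)\le\gamma n$, then $d(T|X,\hat T|X)\le N/20$. Each caterpillar on $X$ arises from eight orders. By \eqref{eq:count}, any given output is therefore successful for at most $8(2N)^{3N/20}$ of the $N!$ orders. For $N\ge20$,
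\[
\log\frac{N!}{8(2N)^{3N/20}}\ge0.4\,N\log N .
\]
By Fano's inequality, the probability of success is at most $(I+\log2)/(0.4\,N\log N)$. Hence $I\ge0.1\,N\log N$, and the theorem follows.
\end{proof}

The next statement explains why errors are measured by forests. When $2\theta^2<1$ and $\eps$ is fixed, its bound on $k$ is a positive power of $n$.

\begin{Proposition}\label{prop:splits}
Let $1/n\le\eps\le1/4$ and $k\le c\,\Phi(\eps n)$. For every estimator $\hat T$ there is a tree $T$ such that, with probability at least $1/3$, the tree $\hat T$ contains fewer than $2\eps n$ of the $n-3$ nontrivial splits of $T$.
\end{Proposition}

\begin{proof}
Let $A$ and $B$ be complete binary trees of height $h=\lfloor\log_2(\eps n)\rfloor$, and call the other leaves $1,\dots,m$, where $m=n-2^{h+1}$. Let $T_1$ and $T_2$ be the caterpillars with the orders $A,1,\dots,m,B$ and $B,1,\dots,m,A$.

The laws on $A$, on $B$ and on $\{1,\dots,m\}$ are the same for both trees. By \eqref{eq:mi} and the chain rule, each of the two leaf laws has relative entropy at most $2J(h)$ with respect to the product of these three laws. By Pinsker's inequality and \eqref{eq:J}, the two laws of the data are at total variation distance at most $2\sqrt{kJ(h)}\le1/3$.

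Each $T_i$ has $m-1$ nontrivial splits that separate leaf $1$ from leaf $m$. Every such split of $T_1$ is incompatible with every such split of $T_2$. So $\hat T$ always misses all of these splits for at least one of the two trees. Hence for some $i$, under $T_i$, it misses all of those of $T_i$ with probability at least $1/3$. The tree $T_i$ has only $2^{h+1}-2<2\eps n$ other nontrivial splits.
\end{proof}

\section{Variants of the method}

\subsection{Hill climbing in polynomial time}

Fix $\gamma$ and $K$ as in Theorem \ref{thm:local}, and let $n>K$. The proof of that theorem uses local maximality only through \eqref{eq:move}, so a finite set of moves is enough.

For each $j\le K$ fix a finite family of $\eta$-positive models on $j+1$ leaves, such that every $\eta$-positive model on these leaves is within a factor $e^{1/(2K)}$ of some member, on every leaf pattern. Start from any $\eta$-positive model $Q$. For each set $B$ of at most $K$ leaves, and each member $R$ on $B$ and one extra leaf, form the model with leaf law $Q_{B^c}\otimes R_B$ as in Section \ref{sec:loc}. Move to such a model whenever this increases $\Lambda$ by more than $k/(2K)$.

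Since $-nk\log(1/\eta)\le\Lambda\le0$, there are at most $2nK\log(1/\eta)$ steps. Each step needs $O(n^K)$ likelihood evaluations, and each evaluation takes $O(nk)$ arithmetic operations \cite{Fel}. When the search stops, \eqref{eq:move} holds for every block. So the conclusion of Theorem \ref{thm:local} holds for the final tree.

\subsection{Edge lengths without bounds}

Theorem \ref{thm:ml} allows some edges to be arbitrary. Consider a stationary model with a fixed irreducible rate matrix, and let the edge lengths be independent samples from any fixed distribution on $(0,\infty)$. Given $\gamma$, choose an interval $[f,g]\subset(0,\infty)$ of probability greater than $1-c_0\gamma/4$. With probability tending to one, at most $c_0\gamma n$ edges have lengths outside it, and all other edges are regular for suitable $\eta$ and $\theta$. Hence, if $k/\log n\to\infty$, the maximum likelihood tree $\hat T$ satisfies $d(T,\hat T)/n\to0$ in probability, whatever the shape of $T$.

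\end{document}
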